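# The Exact Error Exponent for Clustering of Diverse Multiplex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies clustering of layers in the DIMPLE-GDPG model of Pensky and Wang (2021). In this model, $L$ networks on $n$ common nodes fall into groups, and the layers of a group share a subspace but have different loading matrices. Pensky and Wang bounded the proportion of misclassified layers by $CK^2/(n\rho)$, where $K$ is the dimension of the subspaces and $\rho$ is the edge density. Later papers proved perfect clustering for well separated subspaces. For a fixed number of groups and fixed $K$, we find the minimax error rate with the exact constant in the exponent. Layer $l$ is misclassified with probability $\exp\{-(1+o(1))\Delta_l^4/[8(\Delta_l^2+d_l)]\}$, where $\Delta_l$ is its variance-weighted distance to a competing group and $d_l$ is a sum of two Fisher-information leverages. The result covers layers whose degrees tend to zero, and subspaces that are closer to each other than the accuracy with which they can be estimated. A polynomial-time algorithm attains the exponent up to an arbitrarily small relative loss. As a consequence, we obtain the sharp threshold for perfect clustering.

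**Keywords:** Multiplex Network, Random Dot Product Graph, Minimax Rate, Perfect Clustering

## 1. Introduction

### 1.1 Multiplex network models

A multiplex network is a collection of graphs, called layers, on one set of nodes. Brain networks of several subjects and trade networks of several commodities are standard examples. Often only some of the layers share a latent structure, and they have to be identified before information can be pooled.

This task is hardest when the structures are similar, as when a disorder slightly displaces many brain regions. Then it matters how much information each layer carries and how the layers are combined. This paper determines the best possible accuracy in that situation.

### 1.2 The DIMPLE-GDPG model framework

One observes symmetric adjacency matrices $A^{(l)}\in\{0,1\}^{n\times n}$, $l\in[L]$, with zero diagonals. The entries $A^{(l)}_{ij}$, $i<j$, are independent Bernoulli variables with means $P^{(l)}_{ij}$, where
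$$
P^{(l)}=V^{(m)}Q^{(l)}(V^{(m)})^T,\qquad m=c(l). \tag{1}
$$
Here $c:[L]\to[M]$ is the unknown label function, $V^{(m)}\in\mathbb R^{n\times K}$ has orthonormal columns, and the symmetric loading matrices $Q^{(l)}$ are unknown. This is the Diverse Multiplex Generalized Dot Product Graph (**DIMPLE-GDPG**) model. The between-layer clustering error of an estimator $\hat c$ is
$$
R_{BL}=L^{-1}\min_{\pi}\#\{l:\pi(\hat c(l))\ne c(l)\},
$$
where $\pi$ ranges over the permutations of $[M]$. Theorem 1 of Pensky and Wang (2021) states that $R_{BL}\le CK^2/(n\rho)$ with high probability, if $n\rho\ge C\log n$ and the subspaces are well separated.

For fixed $M$ and $K$ and growing $L$, we make the following contributions.

1. We replace the polynomial bound by an exponential one. It holds for much sparser layers and for subspaces whose distance tends to zero.
2. Under two regularity conditions, we find the exact exponent for every layer. The cost of not knowing the subspaces is given by the *leverages* of the layer, which compare its Fisher information with that of a whole group.
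3. We prove a matching lower bound for every admissible configuration of loading matrices. It holds even if these matrices are known.
4. We deduce the minimax risk and the threshold for perfect clustering, both with exact constants.

Section 1.3 reviews related work and Section 1.4 fixes notations. Section 2 presents the algorithms, Section 3 the results, and Section 4 their limitations. All proofs are in Section 5.

### 1.3 Related work

Noroozi and Pensky (2022) proved perfect clustering for the block model version of (1). Pensky (2024) proved it for a signed version of (1) when $n\rho/\log n\to\infty$. The strongest published guarantee known to us is that of Pensky (2025), which requires only that $n\rho\sqrt L$ and $n\rho\min(n,L)$ exceed powers of $\log n$. In the last two papers, the latent positions of different groups are drawn independently, so the subspaces are far apart. These papers give sufficient conditions and do not determine the optimal error.

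Exact exponents are known when the layers of a group are identically distributed. For a mixture of two block models, Lyu, Li and Xia (2023) showed that the exponent is the Chernoff information. For low-rank Gaussian mixtures, Lyu and Xia (2022) obtained the exponent $\Delta^2/8$ when, in our notation, $\Delta^2\gg1+nK/L$. In both cases the unknown parameters are estimated well enough to have no effect on the exponent. Wang, Li and Zhang (2026) allow a layer-specific scalar factor and obtain polynomial rates.

Signal-to-noise ratios of the form $\Delta^4/(\Delta^2+d)$ come from the theory of high-dimensional Gaussian mixtures; see Giraud and Verzelen (2019), Chen and Yang (2021), Ndaoud (2022) and the recent preprint arXiv:2612.33677. That theory does not apply to (1). The layers of a group have neither a common mean nor a common covariance, and the low rank must be exploited to reduce the dimension from order $n^2$ to $nK$.

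We borrow several techniques:

- the bias-adjusted sum of squares of Lei and Lin (2023);
- the relaxation of $K$-means of Peng and Wei (2007), analyzed by Grothendieck's inequality as in Guédon and Vershynin (2016);
- the scheme of initialization and refinement, as in Gao et al. (2017);
- inverse-variance weighting of latent positions, as in Xie and Xu (2023).

Royer (2017) removes the bias of the Peng–Wei relaxation by estimating it. We remove it by changing a constraint.

### 1.4 Notations

We write $\|X\|$, $\|X\|_F$ and $\|X\|_\infty$ for the operator, Frobenius and entrywise maximum norms. Further, $\sigma_K(X)$ is the $K$-th singular value, $(X)_K$ is the best rank $K$ approximation, and $X^+$ is the pseudoinverse. With $\rho\le1$ an upper bound on the connection probabilities, let
$$
\Pi_m=V^{(m)}(V^{(m)})^T,\qquad \delta_{mm'}=\|\Pi_m-\Pi_{m'}\|_F,\qquad \delta=\min_{m\ne m'}\delta_{mm'},
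$$
$$
\lambda=n\sqrt\rho,\qquad \nu=1+\sqrt{n/L},\qquad v^{(l)}_{ij}=P^{(l)}_{ij}(1-P^{(l)}_{ij}).
$$
Group $m$ contains $L_m$ layers.

The algorithms use a small fixed parameter $\epsilon$, where $1/\epsilon$ is an integer. Constants $C$ depend only on $M$, $K$ and the constant $a$ of Section 3.1, and **never on $\epsilon$**. An event holds *w.h.p.* if it fails with probability $O(L^{-\tau})$ for any prescribed $\tau$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They are uniform over layers and networks, but may depend on $\epsilon$, $\tau$ and the constants in the assumptions.

## 2. Fitting the DIMPLE-GDPG model

The algorithms take $M$, $K$, $a$ and $\rho$ as inputs. It is enough to know $\rho$ up to a constant factor, which can be absorbed into $a$.

### 2.1 Grouping the nodes

We first partition the nodes into boundedly many cells, on which the latent positions of all groups are nearly constant.

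> **Algorithm 1: Construction of cells**
>
> **Input:** a set $S_0$ of pilot layers. **Output:** cells $\mathcal C_1,\dots,\mathcal C_q$.
>
> 1. Form $\hat\Sigma=\sum_{k\in S_0}[(A^{(k)})^2-\mathrm{diag}(A^{(k)}\mathbf 1)]$. Let $\hat V$ contain orthonormal eigenvectors for its $MK$ largest eigenvalues.
> 2. Put two nodes in one cell if their rows of $\sqrt n\,\hat V$ lie in the same cube of the grid $\epsilon\mathbb Z^{MK}$.
> 3. Merge all cells with fewer than $\epsilon^{2MK+2}n$ nodes into the largest cell.

Let $r(i)$ be the cell of node $i$. Let $U\in\mathbb R^{n\times q}$ have the unit-norm cell indicators as columns, and let $J=UU^T$. Define
$$
X_m=(U^T\Pi_m)^+,\qquad O_m=U^TX_m,\qquad \Gamma_m=(I-J)X_m,\qquad B_k=U^TP^{(k)}U/\sqrt\rho .
$$
If $U^TV^{(m)}$ has rank $K$, then $O_m$ is an orthogonal projector of rank $K$ and, for $c(k)=m$,
$$
P^{(k)}/\sqrt\rho=X_mB_kX_m^T,\qquad P^{(k)}U/\sqrt\rho=X_mB_k,\qquad B_k=O_mB_kO_m. \tag{2}
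$$
Thus the matrix $X_m=UO_m+\Gamma_m$ describes group $m$, whatever the loadings are.

### 2.2 Preliminary between-layer clustering

By (2), the matrix $y_k=A^{(k)}U(U^TA^{(k)}U)_K^+$ is a noisy version of $X_{c(k)}$. Let $L_0=aL/2$.

> **Algorithm 2: Preliminary clustering**
>
> **Input:** the cells and a set of training layers. **Output:** sets $\tilde S_1,\dots,\tilde S_M$.
>
> 1. Find $\hat W$ that minimizes $\sum_{k\ne k'}W_{kk'}\|y_k-y_{k'}\|_F^2$ subject to
> $$W\succeq0,\qquad 0\le W_{kk'}\le 1/L_0,\qquad \sum_{k':\,k'\ne k}W_{kk'}=1,\qquad \mathrm{tr}\,W\le M(1+1/L_0).$$
> 2. Cluster the rows of $\hat W$ into sets $S_1',\dots,S_M'$ by 2-approximate $K$-means.
> 3. Set $\tilde S_m=\{k\in S'_m:\sum_{k'\in S_m'}\hat W_{kk'}\ge1/2\}$.

The row sums in Step 1 omit the diagonal. Because of this, the unequal noise levels of the layers add only a constant to the objective.

### 2.3 Final between-layer clustering

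Summarize layer $k$ by
$$
\hat B_k=U^TA^{(k)}U/\sqrt\rho,\qquad Y_k=(I-J)A^{(k)}U/\sqrt\rho .
$$
Let $\hat p^{(k)}_{rs}$ be the average of $A^{(k)}$ over $\mathcal C_r\times\mathcal C_s$. Define the weights
$$
\hat w^{(k)}_{rs}=\rho/\psi(\hat p^{(k)}_{rs})\in[1,1/a],\qquad \psi(p)=\min\{\rho,\max[a\rho,\,p(1-p)]\}.
$$
Given weights $w$, we use the following inner products for symmetric $q\times q$ matrices and for $n\times q$ matrices:
$$
\langle B,B'\rangle_w=\tfrac12\sum_{r,s}w_{rs}B_{rs}B'_{rs},\qquad \langle Y,Y'\rangle_w=\sum_{i,s}w_{r(i)s}Y_{is}Y'_{is}.
$$
For a projector $O$, let $\mathcal B(O)=\{B:B=B^T=OBO\}$. For a set $S$ of layers, let $O_S$ be the projector on the $K$ leading eigenvectors of $\sum_{k\in S}U^Ty_k$, and let
$$
\Gamma_S=\arg\min_{\Gamma=\Gamma O_S}\ \sum_{k\in S}\|Y_k-\Gamma\hat B_k\|^2_{\hat w^{(k)}}. \tag{3}
$$

> **Algorithm 3: The between-layer clustering**
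>
> **Input:** all layers. **Output:** labels $\hat c$.
>
> Split the layers at random into $1/\epsilon$ folds of nearly equal size, numbered cyclically. For each fold $t$, carry out the following round.
>
> 1. Run Algorithm 1 on fold $t+1$. Run Algorithm 2 on the layers outside folds $t$ and $t+1$.
> 2. Renumber the sets $\tilde S_m$ to maximize their overlap with those of the first round.
> 3. Let $\check S_m$ be the part of $\tilde S_m$ in fold $t+2$, and let $\hat S_m=\tilde S_m\setminus\check S_m$.
> 4. For $l$ in fold $t$, let $b_m$ be the $\hat w^{(l)}$-distance from $\hat B_l$ to $\mathcal B(O_{\hat S_m})$, and compute
> $$T_{mm'}=\tfrac12(b_{m'}^2-b_m^2)+\Big\langle Y_l-\tfrac12(\Gamma_{\check S_m}+\Gamma_{\check S_{m'}})\hat B_l,\ (\Gamma_{\hat S_m}-\Gamma_{\hat S_{m'}})\hat B_l\Big\rangle_{\hat w^{(l)}}.$$
> 5. Set $\hat c(l)=m$ if $T_{mm'}>0$ for all $m'\ne m$. If there is no such $m$, choose $\hat c(l)$ arbitrarily.

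Since $T_{mm'}=-T_{m'm}$, at most one label qualifies in Step 5. The midpoint and the direction of the test are computed from disjoint sets of layers. Otherwise, the squared estimation error would enter $T_{mm'}$ as a bias that can exceed the signal. For fixed $\epsilon$, the running time is polynomial in $n$ and $L$.

**Remark 1 (Different ambient dimensions).** If the groups have different dimensions, and the dimensions of the groups and of the layers are known, one can sort the layers by dimension and treat each part separately.

## 3. Theoretical analysis

### 3.1 Assumptions

Let $M\ge2$, $K\ge1$, $a\in(0,1/2)$ and $\tau_0>0$ be fixed.

**B1.** $L_m\ge aL$ for all $m$.

**B2.** $0\le P^{(l)}_{ij}\le\rho$ and $\sigma_K(P^{(l)})\ge an\rho$ for all $i,j,l$.

**B3.** $L\to\infty$, $L\le n^{\tau_0}$, $n\rho\sqrt L/\log n\to\infty$ and $n^2\rho/\log^2n\to\infty$.

For the exact constant, we need two more assumptions.

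**B4.** $v^{(l)}_{ij}\ge a\rho$ for all $i,j,l$.

**B5.** $n\sum_i\|(\Pi_m-\Pi_{m'})(i,:)\|^4\le a^{-1}\delta_{mm'}^4$ for all $m\ne m'$.

When $M$ and $K$ are fixed and $L\to\infty$, **B1**–**B3** follow from the assumptions of Pensky and Wang (2021). Assumption **B3** is of the same type as the conditions of Pensky (2025) and allows $n\rho\to0$. A version of **B4** appears in Lyu, Li and Xia (2023). Assumption **B5** says that the difference between two subspaces is not concentrated on a vanishing fraction of the nodes. After decreasing $a$, it holds automatically if $\delta_{mm'}$ is bounded away from zero.

### 3.2 The between-layer clustering error

Under **B4**, let $\|X\|_l^2=\frac12\sum_{i,j}X_{ij}^2/v^{(l)}_{ij}$. The *distance* from layer $l$ to group $m$ is
$$
\Delta_{l,m}=\min_{Q=Q^T}\big\|P^{(l)}-V^{(m)}Q(V^{(m)})^T\big\|_l .
$$
Let $F_{l,i}=P^{(l)}\,\mathrm{diag}(1/v^{(l)}_{i1},\dots,1/v^{(l)}_{in})\,P^{(l)}$. In the basis $V^{(c(l))}$, this is essentially the Fisher information of layer $l$ about the latent position of node $i$. The *leverage* of layer $l$ with respect to group $m$ is
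$$
h_{l,m}=\sum_{i=1}^n\mathrm{tr}\Big[\Big(\sum_{k:\,c(k)=m}F_{k,i}\Big)^{+}F_{l,i}\Big].
$$
The leverages of the members of a group add up to $nK$. Define
$$
\mathcal E_{l,m}=\frac{\Delta_{l,m}^4}{8\,(\Delta_{l,m}^2+h_{l,c(l)}+h_{l,m})},\qquad \mathcal E_l=\min_{m\ne c(l)}\mathcal E_{l,m}. \tag{4}
$$

**Theorem 1.** *Let **B1**–**B3** hold, and let*
$$
n^2\rho\,\delta^2\big/\big(1+\sqrt{n/L}\big)\to\infty. \tag{5}
$$
*There is $\epsilon_0=\epsilon_0(M,K,a)>0$ such that, for any fixed $\epsilon\le\epsilon_0$ and $\tau>0$, and all large $n$, Algorithm 3 has the following properties.*

*(a) For a constant $c_0>0$ that depends only on $M,K,a,\tau_0,\tau$ and $\epsilon$,*
$$
\mathbb E R_{BL}\le\exp\Big\{-c_0\,\frac{(n^2\rho\delta^2)^2}{n^2\rho\delta^2+n/L}\Big\}+L^{-\tau}.
$$

*(b) If **B4** and **B5** also hold, then*
$$
\mathbb E R_{BL}\le\frac1L\sum_{l=1}^L\exp\{-(1-C\epsilon)\,\mathcal E_l\}+L^{-\tau}.
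$$

Under **B4**, condition (5) is equivalent to $\min_l\mathcal E_l\to\infty$; see (7) below.

**Remark 2 (Comparison with the original bound).** The proof of Theorem 1 of Pensky and Wang uses that the matrix with columns $\mathrm{vec}(\Pi_{c(l)})$ has $M$-th singular value of order $\sqrt L$. This forces $\delta$ to be bounded away from zero. In that case, by **B3**, the exponent in part (a) is much larger than $\log L$, so $R_{BL}=0$ w.h.p. Condition (5) allows $\delta$ to be far smaller than the error $(n\rho)^{-1/2}$ of a subspace estimated from one layer.

### 3.3 The lower bound

Call a network that satisfies **B1**–**B4** a *base network* if $V^{(1)}=V^{(2)}$ and $\delta_{mm'}\ge a$ for all other pairs. Its loading matrices are otherwise arbitrary. Let $\mathcal L$ be the set of its layers in groups 1 and 2. For $\theta=\theta_n>0$ and $l\in\mathcal L$, put
$$
d_l=h_{l,1}+h_{l,2},\qquad \mathcal E^0_l=\frac{\theta^2d_l}{8(1+\theta)} .
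$$

**Theorem 2.** *Consider any base network and any $\theta$ such that $\min_l\mathcal E^0_l\to\infty$ and $\max_l\mathcal E^0_l=O(\log L)$. There is a family $\mathcal N$ of networks with the following properties, uniformly over the family.*

1. *Its members satisfy **B1**–**B5**, with a smaller constant $a$ and with $\min(2\rho,1)$ in place of $\rho$. Their connection probabilities are within a factor $1+o(1)$ of those of the base network.*
2. *One has $\mathcal E_l=(1+o(1))\mathcal E_l^0$ for $l\in\mathcal L$, and $\mathcal E_l/\log L\to\infty$ for $l\notin\mathcal L$.*
3. *Every estimator, even one that knows the base network, satisfies*
$$
\sup_{\mathcal N}\mathbb ER_{BL}\ge\frac1L\sum_{l\in\mathcal L}\exp\{-(1+o(1))\,\mathcal E^0_l\}.
$$

### 3.4 The minimax risk and perfect clustering

For $m\ne c(l)$, define
$$
\bar\Delta^2_{l,m}=4\log L\left(1+\sqrt{1+\frac{h_{l,c(l)}+h_{l,m}}{2\log L}}\right).
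$$

**Corollary 1.** *Let $a$ be small enough in terms of $M$ and $K$, and consider the networks that satisfy **B1**–**B5**. Fix $\eta\in(0,1)$.*

*(a) If $\mathcal E\to\infty$ and $\mathcal E=O(\log L)$, then*
$$
\inf_{\hat c}\ \sup_{\min_l\mathcal E_l\ge\mathcal E}\mathbb ER_{BL}=\exp\{-(1+o(1))\,\mathcal E\}.
$$

*(b) If $\Delta_{l,m}^2\ge(1+\eta)\bar\Delta^2_{l,m}$ for all $l$ and $m\ne c(l)$, then Algorithm 3 with small enough $\epsilon$ satisfies $\mathbb E(LR_{BL})\to0$. In particular, $\mathbb P(R_{BL}=0)\to1$.*

*(c) Over the networks with $\Delta_{l,m}^2\ge(1-\eta)\bar\Delta^2_{l,m}$ for all $l$ and $m\ne c(l)$, every estimator has $\sup\mathbb E(LR_{BL})\ge L^{\eta-o(1)}$.*

**Remark 3 (The role of the loadings).** Consider two close groups. If all their layers have the same loading matrix in aligned bases, then $h_{l,m}\sim nK/L_m$. For groups of equal size, the threshold then agrees with that of Chen and Yang (2021) for Gaussian vectors of dimension $nK$. If $Q^{(l)}=t_lQ$ and $\rho\to0$, then $h_{l,m}\sim nKt_l/\sum_{c(k)=m}t_k$. Hence two layers of one group can be equally far from the other group and still have different exponents.

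## 4. Discussion

Pensky and Wang observed that their errors stop decreasing as $L$ grows. Formula (4) locates this effect for the optimal procedure. The exponent grows linearly in $L$ while $L\ll n/\Delta_{l,m}^2$, and then levels off at $\Delta_{l,m}^2/8$. By Theorem 2, not knowing the $L$ loading matrices costs nothing in the exponent.

The results have the following limitations.

- Unlike the original theorem, they require fixed $M$ and $K$ and growing $L$, and the remainder probability is a power of $L$ rather than of $n$.
- The exponent is identified up to order $\log L$. This is the whole range in which errors occur with nonvanishing probability.
- The converse in Corollary 1(c) concerns the expected number of errors.
- Assumption **B5** fails for two block models whose communities differ in $o(n)$ nodes. There we prove only Theorem 1(a).
- The bound on the number of cells is large, and we have not studied the algorithm numerically.

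## 5. Appendix: proofs

### 5.1 Standard tools

Besides the Bernstein, Hoeffding and Hanson–Wright inequalities, we use the following results.

**T1** (Klein and Rio, 2005). Let $z=\sum_j(A_j-\mathbb EA_j)u_j$, where the $A_j$ are independent Bernoulli variables and the $u_j$ are Euclidean vectors with $\|u_j\|\le b$. Suppose that $\mathrm{Var}\langle u,z\rangle\le\varsigma^2$ for all unit vectors $u$. Then, for $\gamma,x>0$, with probability at least $1-e^{-x}$,
$$\|z\|\le(1+\gamma)\mathbb E\|z\|+\varsigma\sqrt{2x}+(3+1/\gamma)bx.$$

**T2** (Wedin, 1973). If $X$ and $Y$ have equal ranks, then $\|X^+-Y^+\|_F\le3\|X^+\|\|Y^+\|\|X-Y\|_F$.

**T3** (Tropp, 2012). Let $Z$ be a sum of independent centered $d_1\times d_2$ matrices of norm at most $b$, with $\|\mathbb EZZ^T\|\le\varsigma^2$ and $\|\mathbb EZ^TZ\|\le\varsigma^2$. Then $\|Z\|\le C(\varsigma\sqrt x+bx)$ with probability at least $1-(d_1+d_2)e^{-x}$.

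**T4** (de la Peña and Montgomery-Smith, 1995). For independent variables $\xi_j$, an independent copy $(\xi_j')$ and fixed matrices $H_{jk}$,
$$\mathbb P\Big(\Big\|\sum_{j\ne k}\xi_j\xi_kH_{jk}\Big\|\ge t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{j\ne k}\xi_j\xi'_kH_{jk}\Big\|\ge t\Big).$$

**T5** (Grothendieck's inequality). If $W\succeq0$ and $W_{kk}\le1$ for all $k$, then $|\langle W,H\rangle|\le2\max|\alpha^TH\beta|$, where $\alpha$ and $\beta$ range over sign vectors.

**T6** (van Trees inequality; see Gill and Levit, 1995). Consider a smooth model with Fisher information $\mathcal I$, and a compactly supported Lipschitz prior density with finite Fisher information $\mathcal J$. The Bayes mean squared error matrix of any estimator is at least $(\mathcal J+\mathbb E\mathcal I)^{-1}$.

**T7** (see Ledoux, 2001). Let $g$ have density $e^{-\phi}$ on a convex set, with $\phi(g)-\|g\|^2/4$ convex. Then $\mathbb Ee^{t(f(g)-\mathbb Ef(g))}\le e^{t^2}$ for all real $t$ and all 1-Lipschitz $f$.

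We also record two consequences of the assumptions. Since $V^{(m)}=P^{(l)}V^{(m)}(Q^{(l)})^{-1}$ for $c(l)=m$, Assumption **B2** gives
$$
\|V^{(m)}(i,:)\|\le1/(a\sqrt n). \tag{6}
$$
Next, let $c(l)=m$. Then $\|(I-\Pi_{m'})P^{(l)}\|_F\ge an\rho\,\delta_{mm'}/\sqrt2$ and $\|P^{(l)}-\Pi_{m'}P^{(l)}\Pi_{m'}\|_F\le2n\rho\,\delta_{mm'}$. Under **B4**, also $a^2\lambda^2\Pi_m\preceq F_{l,i}\preceq a^{-1}\lambda^2\Pi_m$. Therefore,
$$
\lambda\delta_{mm'}/C\le\Delta_{l,m'}\le C\lambda\delta_{mm'},\qquad n/(CL)\le h_{l,m}+h_{l,m'}\le Cn/L. \tag{7}
$$

### 5.2 Proof of Theorem 1

The lemmas of this section are proved in Section 5.5. By Hoeffding's inequality, w.h.p. every fold contains between $\epsilon L_m/2$ and $2\epsilon L_m$ layers of every group $m$. Fix such folds and one round of Algorithm 3.

**Lemma 1.** *W.h.p., every cell has at least $\epsilon^{2MK+2}n$ nodes, and $\|(I-J)V^{(m)}\|_F\le C\epsilon$ for all $m$.*

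Condition on pilot layers for which Lemma 1 holds. Then $q=O(1)$ and $\|U\|_\infty=O(n^{-1/2})$. The $K$ nonzero singular values of $B_k$ lie in $[a\lambda/2,\lambda]$, and those of $X_m$ lie in $[1,2]$. Since $X_m=(U^T\Pi_m)^+$ and $\Pi_m=X_mX_m^+$, Lemma 1 and T2 give
$$
\|\Gamma_m\|_F\le C\epsilon,\qquad \delta_{mm'}/C\le\|X_m-X_{m'}\|_F\le C\delta_{mm'} . \tag{8}
$$
Let $N_k=(A^{(k)}-P^{(k)})U/\sqrt\rho$, so that
$$
\hat B_k=B_k+U^TN_k,\qquad Y_k=\Gamma_{c(k)}B_k+(I-J)N_k .
$$
The mean of $N_k$ comes only from the missing diagonal. It satisfies $\|\mathbb EN_k\|_F=O(1)$ and $\|\mathbb EN_k\|_\infty=O(\sqrt{\rho/n})$. Define $w^{(k)}$ in the same way as $\hat w^{(k)}$, with $P^{(k)}$ in place of $A^{(k)}$. Then $\|\hat w^{(k)}-w^{(k)}\|_\infty=O(\|U^TN_k\|_F/\lambda)$.

Let $I_r$ be the diagonal projector on cell $r$. Let $\mathcal T\subset\mathbb R^n$ be spanned by the columns of $U$ and of all matrices $I_rV^{(m)}$. Its dimension is $O(1)$, and its projector $\Pi_{\mathcal T}$ commutes with every $I_r$. Hence matrices with columns in $\mathcal T$ are orthogonal to matrices with columns in $\mathcal T^\perp$, for every inner product $\langle\cdot,\cdot\rangle_w$. Put
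$$
\zeta_k=\|\Pi_{\mathcal T}N_k\|_F,\qquad Z_k=(I-\Pi_{\mathcal T})N_k .
$$
For a family $H=(H_1,\dots,H_q)$ of $q\times q$ matrices, write $Y\cdot H=\sum_rI_rYH_r$ and $\|H\|=\max_r\|H_r\|$. In the next three lemmas, $k$ and $k'$ range over the training layers.

**Lemma 2.** *W.h.p.,*
$$
\max_i\sum_{k,j}A^{(k)}_{ij}\le2n\rho L,\quad \max_k\|N_k\|_F=O(\sqrt n),\quad \max_k\|U^TN_k\|_F=o(\lambda),\quad \sum_k\zeta_k^2=O(L). \tag{9}
$$
*Moreover, w.h.p., simultaneously for all families with $\|H_k\|\le1$ and $\|H'_k\|\le1$,*
$$
\Big|\sum_{k\ne k'}\langle Z_k\cdot H_k,\ Z_{k'}\cdot H'_{k'}\rangle\Big|=O(L^2\nu). \tag{10}
$$

**Lemma 3.** *W.h.p., after a permutation of labels, $\tilde S_m$ differs from the set of training layers of group $m$ in $o(L)$ layers, and $\sum_{k\in\tilde S_m}\lambda^2\delta^2_{c(k)m}=O(L\nu)$.*

**Lemma 4.** *W.h.p., the following holds for $S\in\{\hat S_m,\check S_m\}$. One has $\lambda\|O_S-O_m\|_F=O(\sqrt\nu)$, $J\Gamma_S=0$ and $\|\Gamma_S\|_\infty=O(n^{-1/2})$. Furthermore,*
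$$
\Gamma_S=\Gamma_m+R_S+Z_S,\qquad Z_S=\sum_{k\in S}Z_k\cdot H_k,
$$
*where $R_S$ has columns in $\mathcal T$, $\lambda\|R_S\|_F=O(\sqrt\nu)$, and $\|H_k\|=O(1/(\lambda L))$.*

Now fix a layer $l$ in fold $t$, let $m=c(l)$, and fix $m'\ne m$. Write $w=w^{(l)}$, $\hat w=\hat w^{(l)}$ and
$$
D=\lambda\delta_{mm'},\qquad \sigma^2=D^2+n/L,\qquad G=\Gamma_m-\Gamma_{m'},\qquad \hat G=\Gamma_{\hat S_m}-\Gamma_{\hat S_{m'}}.
$$
By (5), $\nu=o(D^2)$ and $\sigma=o(D^2)$.

For nodes $i,j$, write $w_{ij}=w_{r(i)r(j)}$, and put $\langle X,X'\rangle_w=\frac12\sum w_{ij}X_{ij}X'_{ij}$ for symmetric $n\times n$ matrices. For symmetric $B$ and $JY=0$, let $\Theta(B,Y)=UBU^T+YU^T+UY^T$. For every symmetric $X$,
$$
\langle\Theta(B,Y),X\rangle_w=\langle B,U^TXU\rangle_w+\langle Y,XU\rangle_w,\qquad \|\Theta(B,Y)\|_w^2=\|B\|_w^2+\|Y\|_w^2. \tag{11}
$$
Let $B'$ be the $w$-orthogonal projection of $B_l$ on $\mathcal B(O_{m'})$, and set
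$$
\Theta=\Theta(B_l-B',GB_l),\qquad \hat\Theta=\Theta(B_l-B',\hat GB_l).
$$
Under **B4**, let $\omega^{(k)}_{ij}=\rho/v^{(k)}_{ij}$ and $\mathcal V(X)=\frac12\sum_{i,j}(w_{ij}^2/\omega^{(l)}_{ij})X_{ij}^2$.

**Lemma 5.** *One has $D/C\le\|\Theta\|_w\le CD$ and $\|\Theta\|_\infty=O(\sqrt\rho)$. Under **B4** and **B5**, both $\|\Theta\|_w^2$ and $\mathcal V(\Theta)$ are within $C\epsilon D^2$ of $\Delta^2_{l,m'}$, and $\sum|\Theta_{ij}|^3=O(D^3/n)$.*

**Lemma 6.** *Under **B4** and **B5**, w.h.p.,*
$$
\mathcal V(\hat\Theta)\le\bar\sigma^2:=(1+C\epsilon)(\Delta^2_{l,m'}+h_{l,m}+h_{l,m'}),\qquad \rho^{-1/2}\sum_{i,j}|\hat\Theta_{ij}|^3=O(D^3/\lambda)+o(\sigma^2).
$$

Condition also on training layers for which these lemmas hold. Then $\hat G$ and $\hat\Theta$ are fixed, and the law of $A^{(l)}$ is unchanged. By (9) and (10), $\lambda^2\|Z_S\|_F^2=O(n/L+\nu)$. Hence
$$
\lambda\|\hat G\|_F=O(\sigma),\qquad \|\hat\Theta\|_F=O(\sigma),\qquad \|\hat\Theta\|_\infty=O(\sqrt\rho).
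$$

Consider any $x\to\infty$ with $x\le CD^4/\sigma^2$ and $x=O(\log L)$, and let $E=U^TN_l$. With probability $1-O(e^{-x})$,
$$
\|E\|_F\le C\sqrt x\le CD,\qquad \max_{r,s,s'}\big|\langle N_l(:,s),\ \lambda I_r\hat G(:,s')\rangle\big|=O(\sigma\sqrt x+x)=O(D^2). \tag{12}
$$
The first bound follows from T1 with $\mathbb E\|E\|_F=O(1)$, $\varsigma^2=2$ and $b=O(1/\lambda)$. The second follows from Bernstein's inequality, since each edge has coefficient $O(1)$. On this event, **B3** gives $\|E\|_F=o(\lambda)$, and so $\|\hat w-w\|_\infty=o(1)$. We now expand the two terms of $T_{mm'}$.

*The first term.* The $\hat w$-orthogonal projector on $\mathcal B(O)$ is Lipschitz in $O$ and in $\hat w$. Replacing $O_{\hat S_m}$ and $O_{\hat S_{m'}}$ by $O_m$ and $O_{m'}$ therefore changes $b_m$ and $b_{m'}$ by $O(\sqrt\nu)=o(D)$. Both distances are $O(D)$. Let $\mathcal P_m$ be the $\hat w$-orthogonal projector on the complement of $\mathcal B(O_m)$. Since $\mathcal P_mB_l=0$,
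$$
\tfrac12(b_{m'}^2-b_m^2)=\tfrac12\|\mathcal P_{m'}B_l\|_{\hat w}^2+\langle\mathcal P_{m'}B_l,E\rangle_{\hat w}+\tfrac12\langle E,(\mathcal P_{m'}-\mathcal P_m)E\rangle_{\hat w}+o(D^2).
$$
The third summand is $O(\delta_{mm'}x)=O(D\log L/\lambda)=o(D^2)$. Also, $\mathcal P_{m'}B_l=\mathcal P_{m'}(B_l-B')=B_l-B'+o(D)$. Thus
$$
\tfrac12(b_{m'}^2-b_m^2)=\tfrac12\|B_l-B'\|_w^2+\langle B_l-B',E\rangle_w+o(D^2). \tag{13}
$$

*The second term.* Using Lemma 4, write $\hat G=G+\hat R+\hat Z$ and $\frac12(\Gamma_{\check S_m}+\Gamma_{\check S_{m'}})=\frac12(\Gamma_m+\Gamma_{m'})+\check R+\check Z$. By the orthogonality of $\mathcal T$ and $\mathcal T^\perp$, and because $J\hat G=0$, the second term equals
$$
\big\langle\tfrac12G\hat B_l-\Gamma_mE-\check R\hat B_l,\ (G+\hat R)\hat B_l\big\rangle_{\hat w}-\langle\check Z\hat B_l,\hat Z\hat B_l\rangle_{\hat w}+\langle N_l,\hat G\hat B_l\rangle_{\hat w}.
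$$
By (8) and (12), the first summand is at least $\frac12\|GB_l\|_w^2-C\epsilon D^2$. The matrices $\check Z$ and $\hat Z$ are sums over disjoint sets of layers, so the second summand is $O(\nu)$ by (10). By (12), the third summand is $\langle N_l,\hat GB_l\rangle_w+o(D^2)$.

Combining this with (11) and (13), we obtain
$$
T_{mm'}\ge\tfrac12\|\Theta\|_w^2-C\epsilon D^2+\Lambda,\qquad \Lambda=\sum_{i<j}\frac{w_{ij}\hat\Theta_{ij}}{\sqrt\rho}\,\big(A^{(l)}_{ij}-P^{(l)}_{ij}\big). \tag{14}
$$
The terms with $i=j$ have been absorbed into $C\epsilon D^2$. Indeed, $\hat\Theta$ has rank $O(1)$, so $\sum_i|\hat\Theta_{ii}|=O(\sigma)=o(D^2)$.

*Part (a).* The sum $\Lambda$ has coefficients $O(1)$ and variance $O(\sigma^2)$. Hence $|\Lambda|=O(\sigma\sqrt x+x)$ with probability at least $1-2e^{-x}$. Take $x=\min\{2c_0D^4/\sigma^2,(\tau+1)\log L\}$. If $\epsilon_0$ and then $c_0$ are small enough, Lemma 5 and (14) give $T_{mm'}>0$ with probability $1-O(e^{-x})$.

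*Part (b).* Let $u=\sqrt{2x}/\bar\sigma$, which is $O(1)$ by (7). Since the coefficients of $\Lambda$ are bounded, Lemma 6 gives
$$
\log\mathbb Ee^{-u\Lambda}\le\tfrac12u^2\mathcal V(\hat\Theta)+O\Big(u^3\rho^{-1/2}\sum|\hat\Theta_{ij}|^3\Big)\le x+O(x^{3/2}/\lambda)+o(x)=x+o(x).
$$
Therefore $\Lambda\ge-(1+\epsilon)\bar\sigma\sqrt{2x}$ with probability at least $1-e^{-x}$. By Lemma 5, (7) and (14), with probability $1-O(e^{-x})$,
$$
T_{mm'}\ge\tfrac12(1-C\epsilon)\Delta^2_{l,m'}-(1+C\epsilon)\sqrt{2x\,(\Delta^2_{l,m'}+h_{l,m}+h_{l,m'})}.
$$
The right side is positive for $x=\min\{(1-C_1\epsilon)\mathcal E_{l,m'},(\tau+1)\log L\}$, if $C_1=C_1(M,K,a)$ is large enough.

Finally, the training sets of two rounds share at least a fraction $1-8\epsilon$ of each group. By Lemma 3, Step 2 of Algorithm 3 aligns the labels of all rounds w.h.p. Sum the failure probabilities over $m'$ and average over $l$. The factors $O(1)$ are absorbed because the exponents tend to infinity. ∎

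### 5.3 Proof of Theorem 2

Let $V=V^{(1)}$ have rows $V_i^T$, and let $c^0$ be the labels of the base network. The quantities $v^{(l)}_{ij}$, $\|\cdot\|_l$ and $F_{l,i}$ refer to the base network. Put
$$
\mathcal E^0=\min_l\mathcal E_l^0,\qquad \kappa^2=\theta/L,\qquad \beta=\kappa\sqrt{n\log n}/\lambda .
$$
By (7), all $\mathcal E^0_l$ are of order $\mathcal E^0$, and $n\kappa^2\asymp\mathcal E^0+\sqrt{\mathcal E^0n/L}$. Hence **B3** and the conditions on $\mathcal E^0_l$ imply
$$
\beta\to0,\qquad n\kappa^4\to0,\qquad \kappa^2\mathcal E^0\to0,\qquad n^2\kappa^4/\lambda^2=o(\mathcal E^0),\qquad n\theta\to\infty. \tag{15}
$$

**Step 1: the prior.** Let
$$
f(x)\propto e^{-x^2/2}\chi(x)^2,\qquad \chi(x)=\min\{1,(2\sqrt{\log n}+1-|x|)_+\}.
$$
The function $\chi$ is log-concave. The variance of $f$ is at most 1, and both the variance and the Fisher information equal $1+O(1/n)$.

For $m=1,2$, let $g_m=(g_{m,1},\dots,g_{m,n})\in\mathbb R^{nK}$ have independent entries with density $f$. Put
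$$
\Phi_{k,i}=V^TF_{k,i}V,\qquad \Psi_{m,i}=\sum_{c^0(k)=m}\Phi_{k,i},\qquad \xi_{m,i}=\sqrt\theta\,\Psi_{m,i}^{-1/2}g_{m,i}.
$$
Let $\Xi_m$ have rows $\xi_{m,i}^T$. For $l\in\mathcal L$, define
$$
P^{(l)}_m=(V+\Xi_m)Q^{(l)}(V+\Xi_m)^T .
$$
Obtain $c$ from $c^0$ by switching each label in $\mathcal L$ between 1 and 2, independently, with probability $\gamma=1/\mathcal E^0$. Layer $l\in\mathcal L$ has probability matrix $P^{(l)}_{c(l)}$, and the other layers are unchanged. The eigenvalues of $\Psi_{m,i}$ are of order $L\lambda^2$, so $\|\xi_{m,i}\|=O(\beta/\sqrt n)$. By (6), every probability changes by $O(\beta\rho)$.

Let $\mathcal A_l(\Xi)=\Xi Q^{(l)}V^T+VQ^{(l)}\Xi^T$. Then
$$
\|\mathcal A_l(\Xi)\|_l^2=\sum_i\xi_i^T\Phi_{l,i}\xi_i+\sum_{i,j}\xi_i^T\,\frac{Q^{(l)}V_jV_i^TQ^{(l)}}{v^{(l)}_{ij}}\,\xi_j . \tag{16}
$$
The matrix of the second quadratic form has Frobenius norm $O(\lambda^2)$. So, if $\Xi$ is built as above from any centered vector with covariance at most $I$, the second sum has expectation $O(\kappa^2\sqrt n)=o(1)$. Also,
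$$
\|\Xi_mQ^{(l)}\Xi_m^T\|_l=O(\kappa^2\|g_m\|^2/\lambda). \tag{17}
$$

**Step 2: the family.** Let $\mathcal N$ consist of the outcomes for which:

- at most $2\gamma L$ labels are switched, and $\sum_i\|g_{m,i}\|^4\le Cn$ for $m=1,2$;
- $\|\mathcal A_l(\Xi_1-\Xi_2)\|_l^2=\theta d_l+O(\kappa^2n^{3/4})$ for all $l\in\mathcal L$;
- the $\|\cdot\|_l$-orthogonal projection of $\mathcal A_l(\Xi_1-\Xi_2)$ on $\{VQV^T:Q=Q^T\}$ has norm $O(\kappa n^{1/4})$ for all $l\in\mathcal L$.

By (16) and the Bernstein, Hoeffding and Hanson–Wright inequalities, the prior probability of the complement is $O(e^{-\gamma L/3}+Le^{-\sqrt n/C})$. This is smaller than any power of $L$.

The projector on $\{(V+\Xi_m)Q(V+\Xi_m)^T\}$ is within $o(1)$ of the projector on $\{VQV^T\}$, and $\theta d_l\asymp n\kappa^2$. Together with (17), this shows that on $\mathcal N$ the squared distance from $l\in\mathcal L$ to the other one of groups 1 and 2 is $(1+o(1))\theta d_l$. The leverages $h_{l,1}$ and $h_{l,2}$ change by a factor $1+o(1)$. For every other pair of groups, the exponent is much larger than $\log L$, by (7) and **B3**. This proves property 2.

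In property 1, only **B5** for the pair $(1,2)$ needs an argument. Write
$$
\Pi_1-\Pi_2=(\Xi_1-\Xi_2)(V+\Xi_1)^++(V+\Xi_2)\big[(V+\Xi_1)^+-(V+\Xi_2)^+\big].
$$
By T2, row $i$ has norm at most $C(\|\xi_{1,i}-\xi_{2,i}\|+\|\Xi_1-\Xi_2\|_F/\sqrt n)$. Hence the left side of **B5** is at most $Cn^2\kappa^4/\lambda^4$, which is at most $C\delta_{12}^4$ by (7).

**Step 3: reduction to one layer.** Given $\hat c$, let $\tilde c$ be its relabeling that agrees best with $c^0$. On $\mathcal N$, if $R_{BL}<a/4$, then the permutation that is optimal for $c$ is also the unique optimal one for $c^0$, by **B1**. Thus, on $\mathcal N$, one always has $\#\{l:\tilde c(l)\ne c(l)\}\le(4/a)LR_{BL}$.

Fix $l\in\mathcal L$. Reveal all other labels, and suppose that at most $2\gamma L$ of them are switched. Let $p_m$ be the conditional law of $A^{(l)}$ given $c(l)=m$, the other labels and the other layers. Any rule errs on $c(l)$ with probability at least $\gamma\,\mathbb E\sum_A\min\{p_1(A),p_2(A)\}$. Since $\log(1/\gamma)=o(\mathcal E^0)$, it suffices to prove that, for each fixed $\eta\in(0,1)$ and uniformly in $l$,
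$$
\mathbb E\sum_A\min\{p_1(A),p_2(A)\}\ge\exp\{-(1+3\eta)\mathcal E_l^0\}. \tag{18}
$$
By passing to subsequences, we may assume that $\theta$ is bounded or that $\theta\to\infty$. In the second case we also reveal $g_1$ and $g_2$, and include them in the conditioning that defines $p_m$. Bars denote posterior means given the other layers and everything revealed.

**Step 4: the posterior means are close.** Let $\theta$ be bounded. Given the other rows of $g_m$, the Fisher information about $g_{m,i}$ is at most $(1+o(1))\theta I$ on the support of the prior. By T6 and $n\theta\to\infty$,
$$
\mathrm{Cov}(\bar g_{m,i})\preceq\Big[1-\frac1{1+O(1/n)+(1+o(1))\theta}\Big]I=(1+o(1))\frac{\theta}{1+\theta}\,I .
$$
If $\theta\to\infty$, this bound is trivial. The vectors $\bar g_1$ and $\bar g_2$ are independent and centered, with covariances at most $I$. Write $\bar P_m$ for the posterior mean of $P_m^{(l)}$. By (15)–(17) and Jensen's inequality,
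$$
\mathbb E\|\bar P_1-\bar P_2\|_l^2\le(1+o(1))\frac{\theta^2d_l}{1+\theta}=(8+o(1))\,\mathcal E^0_l .
$$
By Markov's inequality, with probability at least $\eta/3$,
$$
\|\bar P_1-\bar P_2\|_l^2\le8(1+\eta)\mathcal E^0_l. \tag{19}
$$

**Step 5: the posterior is log-concave.** Let $\theta$ be bounded. For a value $g$ of $g_m$ in the support of the prior, let $p^{(k)}_{ij}$ be the corresponding probabilities. A direction $\dot g$ induces $\dot\xi_i=\sqrt\theta\,\Psi_{m,i}^{-1/2}\dot g_i$. The Bernoulli log-likelihood is concave in the probabilities. Hence its second derivative in the direction $\dot g$ is at most
$$
\sum_{k\ne l:\ c(k)=m}\ \sum_{i\ne j}\frac{A^{(k)}_{ij}-p^{(k)}_{ij}}{p^{(k)}_{ij}(1-p^{(k)}_{ij})}\ \dot\xi_i^TQ^{(k)}\dot\xi_j .
$$
At the true value of $g_m$, T3 shows that the matrix of this form in $\dot\xi$ has norm $O(n\sqrt{n\rho L\log n}+n\log n)=o(L\lambda^2)$, with probability $1-o(1)$. Moving to any other $g$ changes each fraction by $O(\beta)(A^{(k)}_{ij}/\rho+1)$. With probability $1-o(1)$, all total degrees are $O(n\rho L)$, so this change has absolute row sums $O(\beta L\lambda^2)$.

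Consequently, the Hessian of the log-likelihood is at most $o(\theta)I\preceq I/2$ on the whole support, and T7 applies to the posterior. From now on we work on the event where this and (19) hold. Its probability is at least $\eta/4$.

**Step 6: comparison with product laws.** Let $\bar p_m$ be the product law with means $\bar P_m$. Let $\mu$ be the product law with means $(\bar P_1+\bar P_2)/2$. We claim that $p_m/\bar p_m\to1$ in $\mu$-probability. If $\theta\to\infty$, then $p_m=\bar p_m$, so let $\theta$ be bounded.

For pairs $e=(i,j)$ with $i<j$, put
$$
u_e=\frac{(P^{(l)}_m-\bar P_m)_e}{\sqrt\rho},\qquad s_e=\frac{\sqrt\rho\,(A-\bar P_m)_e}{(\bar P_m)_e\,(1-(\bar P_m)_e)},\qquad x_e=\mathbb E_\mu s_e,\qquad y_e=\mathbb E_\mu s_e^2 .
$$
Then $p_m/\bar p_m=\mathbb E_u\prod_e(1+u_es_e)$, where $\mathbb E_u$ is the posterior expectation. Here $\mathbb E_uu=0$, $y_e=O(1)$, $\|u\|_\infty=O(\beta\sqrt\rho)=O(\kappa)$, and $\|x\|^2=O(\mathcal E^0)$ by (19). Thus $\sum_e u_e^2x_e^2=o(1)$ uniformly. By Jensen's inequality,
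$$
\mathbb E_\mu(p_m/\bar p_m)=\mathbb E_u\prod_e(1+u_ex_e)\ge\mathbb E_u\exp\Big\{\langle u,x\rangle-\sum_eu_e^2x_e^2\Big\}\ge1-o(1).
$$
The map $g_m\mapsto u$ is $O(\kappa)$-Lipschitz. Let $u'$ be an independent posterior copy of $u$. Using $1+z\le e^z$, and then T7 in the variable $u$, we get
$$
\mathbb E_\mu(p_m/\bar p_m)^2\le\mathbb E_{u,u'}\exp\Big\{\langle u+u',x\rangle+\sum_ey_eu_eu'_e\Big\}\le\mathbb E_{u'}\exp\big\{\langle u',x\rangle+O(\kappa^2)(\|x\|^2+\|u'\|^2)\big\}.
$$
By T7, every coordinate of $g_m$ has bounded posterior variance. So $\|u'\|$ has mean $O(\kappa\sqrt n)$ and, again by T7, sub-Gaussian deviations of size $O(\kappa)$. By the Cauchy–Schwarz inequality, the last expectation is at most $\exp\{O(\kappa^2\mathcal E^0+n\kappa^4)\}$, which is $1+o(1)$ by (15). The claim follows from Chebyshev's inequality.

Under $\mu$, the variable $\log(\mu/\bar p_m)$ has mean at most $(1+o(1))\|\bar P_1-\bar P_2\|_l^2/8$ and variance $O(\mathcal E^0)$. By (19) and the claim, with $\mu$-probability $1-o(1)$, both $p_1/\mu$ and $p_2/\mu$ exceed $\exp\{-(1+2\eta)\mathcal E^0_l\}$. This proves (18). ∎

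### 5.4 Proof of Corollary 1

The upper bound in (a) follows from Theorem 1(b), since $\epsilon$ and $\tau$ are arbitrary.

For the lower bound, take balanced groups of layers and a balanced clustering matrix $Z\in\{0,1\}^{n\times K}$. In group $m$, let
$$
P^{(l)}=(\rho/16)\,\Omega_mZ(I+\mathbf 1\mathbf 1^T)Z^T\Omega_m .
$$
Here $\Omega_1=\Omega_2=I$. For $m\ge3$, the diagonal matrix $\Omega_m$ equals 2 on the $m$-th of $M$ nearly equal parts of the first community, and equals 1 elsewhere. This is a base network with entries at most $\rho/2$ and with constants that depend only on $M$ and $K$. All $d_l$ are equal, so we can choose $\theta$ with $\mathcal E_l^0=(1+\eta')\mathcal E$ for any fixed $\eta'>0$. The family of Theorem 2 then lies in the class for large $n$, which proves (a).

The function $z\mapsto z^2/[8(z+h_{l,c(l)}+h_{l,m})]$ equals $\log L$ at $z=\bar\Delta^2_{l,m}$, and its ratio to $z$ is increasing. Hence the condition in (b) gives $\mathcal E_l\ge(1+\eta)\log L$, and Theorem 1(b) applies with $\tau=2$. For the same reason, the class in (c) contains all networks with $\min_l\mathcal E_l\ge(1-\eta)\log L$. So (c) follows from (a). ∎

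### 5.5 Proof of supplementary lemmas

**Proof of Lemma 1.** Let $\Sigma=\sum_{k\in S_0}(P^{(k)})^2$ and $\mathring A_k=A^{(k)}-\mathbb EA^{(k)}$. We first show that $\|\hat\Sigma-\Sigma\|=o(Ln^2\rho^2)$ w.h.p.

For a pair $e$ of nodes, let $E_e$ be the adjacency matrix of the single edge $e$. Then $\sum_eE_e^2\preceq nI$, and $\sum_eE_eHE_e\preceq2n\|H\|I$ for $H\succeq0$. By T3, for fixed symmetric matrices $H_k$, w.h.p.,
$$
\Big\|\sum_k\mathring A_kH_k\Big\|=O\Big(\Big[n\rho\,\Big\|\sum_kH_k^2\Big\|\log n\Big]^{1/2}+\max_{k,i}\|H_k(i,:)\|\log n\Big). \tag{20}
$$
The matrix $\hat\Sigma$ is the off-diagonal part of $\sum_k(\mathbb EA^{(k)}+\mathring A_k)^2$, and deleting the diagonal at most doubles a norm. The deterministic part differs from $\Sigma$ by $O(Ln\rho^2)$. By (20), the linear part is $O(n\rho\sqrt{n\rho L\log n}+\sqrt n\rho\log n)$.

The quadratic part is $\sum_k\sum_{e\ne e'}(\mathring A_k)_e(\mathring A_k)_{e'}E_eE_{e'}$. By T4, it suffices to bound $\sum_k\mathring A_k\mathring A'_k$ for an independent copy $(\mathring A'_k)$. Applying T3 to the concatenation of the $\mathring A'_k$ gives $\|\sum_k(\mathring A'_k)^2\|=O(n\rho L\log n)$ w.h.p. By Bernstein's inequality, their squared row norms are $O(n\rho+\log n)$ w.h.p. So (20) bounds the quadratic part by $O(n\rho\sqrt L\log n+\sqrt{n\rho+\log n}\,\log n)$. By **B3**, all these terms are $o(Ln^2\rho^2)$.

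The matrix $\Sigma$ has rank at most $MK$. Hence its compression to the orthogonal complement of $\hat V$ has norm at most $2\|\hat\Sigma-\Sigma\|$. Since $\Sigma\succeq(\epsilon a^3/2)Ln^2\rho^2\,\Pi_m$, we get $\|V^{(m)}-\hat V\hat V^TV^{(m)}\|_F=o(1)$.

At most $MK\epsilon^2n$ rows of $\sqrt n\hat V$ have norm above $1/\epsilon$, and the other rows meet at most $(4/\epsilon^2)^{MK}$ cubes. So at most $C\epsilon^2n$ nodes lie in small cells. In particular, the largest cell is not small.

Assign to each final cell the row $\hat V(i,:)\hat V^TV^{(m)}$ of one of its original members $i$, projected on the ball of radius $1/(a\sqrt n)$. By (6), the resulting matrix is within $C\epsilon+o(1)$ of $V^{(m)}$ in Frobenius norm, both on the merged nodes and on the others. Its columns lie in the range of $J$, which proves the lemma. ∎

**Proof of Lemma 2.** The degree bound follows from Bernstein's inequality, since $n\rho L/\log n\to\infty$. For the other bounds in (9), apply T1 with $\varsigma^2=2$.

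- For $N_k$, the expected norm is $O(\sqrt n)$ and $b=O((n\rho)^{-1/2})$. With $x=O(\log n)$, one has $bx=o(\sqrt n)$.
- For $U^TN_k$, the expected norm is $O(1)$ and $b=O(1/\lambda)$. With $x=O(\log n)$, the bound is $O(\sqrt{\log n})=o(\lambda)$.
- For the stacked array $(\Pi_{\mathcal T}N_k)_k$, the expected norm is $O(\sqrt L)$ and $b=O((n\rho)^{-1/2})=O(L^{1/4})$. Take $x=O(\log L)$.

To prove (10), expand the sum over the $O(1)$ entries of the families. Replacing $Z_k$ by $N_k$ costs $O((\sum_k\zeta_k)^2)=O(L^2)$. So it suffices to bound, for fixed $r,s,s'$,
$$
\sum_{k\ne k'}\alpha_k\alpha'_{k'}\langle I_rN_k(:,s),\,I_rN_{k'}(:,s')\rangle,\qquad |\alpha_k|,|\alpha'_k|\le1 .
$$
This sum is four times the average, over all subsets $S$, of the same sum restricted to $k\in S$ and $k'\notin S$. By bilinearity, we may therefore take $\alpha$ and $\alpha'$ with disjoint supports and entries in $\{0,\pm1\}$. There are at most $5^L$ such pairs. For each pair, the sum is $\langle z,z'\rangle$, where
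$$
z=\sum_k\alpha_kI_rN_k(:,s),\qquad z'=\sum_k\alpha'_kI_rN_k(:,s')
$$
are independent. Their means have norm $O(L)$. Under the degree bound, these vectors, their means and their centered versions have entries at most $b_0=O(L\sqrt{n\rho})$.

For fixed $u$ with $\|u\|_\infty\le b_0$, the sum $\langle u,z-\mathbb Ez\rangle$ has variance $O(L\|u\|^2)$ and summands $O(L)$. Thus, with probability at least $1-2e^{-x}$,
$$
|\langle u,z-\mathbb Ez\rangle|=O(\sqrt{Lx}\,\|u\|+Lx). \tag{21}
$$

Take a $(t/2)$-net of the set $\{u:\|u\|\le t,\ \|u\|_\infty\le b_0\}$, consisting of at most $5^n$ points of this set. If $\|z-\mathbb Ez\|\ge t$ and the degree bound holds, then $t(z-\mathbb Ez)/\|z-\mathbb Ez\|$ lies in the set. Some net point $u$ then has $\langle u,z-\mathbb Ez\rangle\ge t^2/2$. Apply (21) with $x=2n+3L$, and let $t$ be a large multiple of $\sqrt{L(n+L)}$. A union bound shows that, w.h.p., all $z$ and $z'$ have norm $O(L\nu)$.

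Now apply (21) with $x=3L$, conditionally on $z'$ and with $u=z'$, whenever $\|z'\|_\infty\le b_0$. This gives $\langle z',z-\mathbb Ez\rangle=O(L^2\nu)$. Applying (21) to $z'$ with $u=\mathbb Ez$ gives $\langle z',\mathbb Ez\rangle=O(L^2)$. A union bound over the $5^L$ pairs completes the proof. ∎

**Proof of Lemma 3.** We work on the event of Lemma 2. By (2), $y_k=(X_{c(k)}B_k+N_k)(\hat B_k)_K^+$. By T2, $\|(\hat B_k)^+_K-B_k^+\|_F=O(\zeta_k/\lambda^2)$. Hence
$$
\lambda y_k=\lambda X_{c(k)}+t_k+z_k,\qquad z_k=\lambda Z_k(\hat B_k)_K^+,\qquad \|t_k\|_F=O(\zeta_k), \tag{22}
$$
where $t_k$ has columns in $\mathcal T$. For feasible $W$, the objective multiplied by $\lambda^2$ equals
$$
\sum_{k\ne k'}W_{kk'}\|\lambda(X_{c(k)}-X_{c(k')})+t_k-t_{k'}\|_F^2+2\sum_k\|z_k\|_F^2-2\sum_{k\ne k'}W_{kk'}\langle z_k,z_{k'}\rangle .
$$
The middle term does not depend on $W$. The last term is $O(L\nu)$ by T5 and (10). Also, $\sum W_{kk'}\|t_k-t_{k'}\|_F^2=O(L)$ by (9).

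Let $L'_m\ge L_0+1$ be the number of training layers of group $m$. Let $W^*_{kk'}=1/(L_m'-1)$ if $c(k)=c(k')=m$, including the case $k=k'$, and let $W^*_{kk'}=0$ otherwise. This matrix is feasible. Comparing it with $\hat W$ and using (8), we obtain
$$
\sum_{k,k'}\hat W_{kk'}\,\lambda^2\delta^2_{c(k)c(k')}=O(L\nu). \tag{23}
$$
By (5), the total mass of $\hat W$ between different groups is $o(L)$. Hence $\langle\hat W,W^*\rangle\ge M-o(1)$. Every feasible $W$ has $\|W\|_F^2\le\|W\|\,\mathrm{tr}\,W\le M(1+1/L_0)^2$. Therefore $\|\hat W-W^*\|_F=o(1)$.

It follows that the matrix of fitted $K$-means centers is also within $o(1)$ of $W^*$. Distinct rows of $W^*$ are at least $L^{-1/2}$ apart. So, apart from $o(L)$ layers, layers of different groups receive different centers. As there are only $M$ centers, each $S'_m$ agrees with a true group up to $o(L)$ layers. Step 3 removes only $o(L)$ further layers, because the mass between groups is $o(L)$ and the entries are at most $1/L_0$.

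Finally, each $k\in\tilde S_m$ puts mass at least $1/2-o(1)\ge1/3$ on the true group $m$. Thus $\delta^2_{c(k)m}\le3\sum_{k'}\hat W_{kk'}\delta^2_{c(k)c(k')}$, and (23) completes the proof. ∎

**Proof of Lemma 4.** By Lemma 3, $|S|\asymp L$. By (9), (22), Lemma 3 and the Cauchy–Schwarz inequality, the average of $U^Ty_k$ over $S$ is within $O(\sqrt\nu/\lambda)$ of $O_m$. The same is true of $O_S$, which is the rank $K$ projector nearest to this average. Note that $\sqrt\nu/\lambda\to0$ by (5).

Let $\hat\Omega_{k,r}=\mathrm{diag}(\hat w^{(k)}_{r1},\dots,\hat w^{(k)}_{rq})$. The normal equations of (3) give $\Gamma_S=\sum_{k\in S}Y_k\cdot H_k$, where
$$
H_{k,r}=\hat\Omega_{k,r}\hat B_kO_S\Big(\sum_{k'\in S}O_S\hat B_{k'}\hat\Omega_{k',r}\hat B_{k'}O_S\Big)^+ . \tag{24}
$$
All but $o(L)$ layers of $S$ belong to group $m$. So the matrix in parentheses has rank $K$, with nonzero eigenvalues of order $L\lambda^2$. Hence $\|H_k\|=O(1/(\lambda L))$ and $\sum_kO_S\hat B_kH_{k,r}=O_S$.

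The identity $J\Gamma_S=0$ follows from $JY_k=0$. By the degree bound, $\sum_k\|Y_k(i,:)\|=O(L\sqrt{n\rho})$, which gives $\|\Gamma_S\|_\infty=O(n^{-1/2})$.

Write $Y_k=\Gamma_mO_S\hat B_k+R_k+Z_k$. The matrix $R_k=\Gamma_{c(k)}B_k-\Gamma_mO_S\hat B_k+(\Pi_{\mathcal T}-J)N_k$ has columns in $\mathcal T$ and norm $O(\lambda\delta_{c(k)m}+\sqrt\nu+\zeta_k)$. The decomposition of the lemma holds with $R_S=\Gamma_m(O_S-O_m)+\sum_kR_k\cdot H_k$. The bound on $R_S$ follows from (9) and Lemma 3. ∎

**Proof of Lemma 5.** For $B\in\mathcal B(O_{m'})$, put
$$
\Theta_B=\Theta(B_l-B,GB_l),\qquad \Theta'_B=X_mB_lX_m^T-X_{m'}BX_{m'}^T .
$$
Then $\|\Theta\|_w=\min_B\|\Theta_B\|_w$. Under **B4**, (2) gives $\Delta^2_{l,m'}=\min_B\frac12\sum\omega^{(l)}_{ij}(\Theta'_B)_{ij}^2$. In both problems the minimizer satisfies $\|B_l-B\|_F\le CD$. For the first, compare with $B=O_{m'}B_lO_{m'}$. For the second, use (7) and $B_l-B=U^T\Theta_B'U$. We consider only such $B$.

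Since
$$
\Theta'_B-\Theta_B=\Gamma_{m'}(B_l-B)U^T+U(B_l-B)\Gamma_{m'}^T+\Gamma_mB_l\Gamma_m^T-\Gamma_{m'}B\Gamma_{m'}^T,
$$
bound (8) gives $\|\Theta_B'-\Theta_B\|_F\le C\epsilon D$. Moreover, $\|\Theta'_B\|_F\ge\|(I-\Pi_{m'})P^{(l)}\|_F/\sqrt\rho\ge aD/\sqrt2$. For small $\epsilon$, this proves $D/C\le\|\Theta\|_w\le CD$.

Let $\varrho_i=\|(\Pi_m-\Pi_{m'})(i,:)\|+\delta_{mm'}/\sqrt n$, which is at most $C/\sqrt n$ by (6). We have the identities
$$
\Theta'_B=\big[(\Pi_m-\Pi_{m'})P^{(l)}+\Pi_{m'}P^{(l)}(\Pi_m-\Pi_{m'})\big]/\sqrt\rho+\Pi_{m'}\Theta'_B\Pi_{m'},
$$
$$
X_m-X_{m'}=(\Pi_m-\Pi_{m'})X_m+\Pi_{m'}(X_m-X_{m'}).
$$
With (6), they yield
$$
|(\Theta_B')_{ij}|\le C\lambda n^{-1/2}(\varrho_i+\varrho_j),\qquad |\Theta_{ij}|=O\big(\lambda n^{-1/2}(\varrho_i+\varrho_j)\big).
$$
Hence $\|\Theta\|_\infty=O(\sqrt\rho)$. Under **B5**, we also get $\sum(\Theta'_B)_{ij}^4\le CD^4/n^2$ and $\sum\Theta_{ij}^4=O(D^4/n^2)$. By the Cauchy–Schwarz inequality, $\sum|\Theta_{ij}|^3=O(D^3/n)$.

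Under **B4**, $\omega^{(k)}_{ij}=\rho/\psi(P^{(k)}_{ij})$, while $w^{(k)}_{ij}=\rho/\psi((JP^{(k)}J)_{ij})$. By Lemma 1, $\|P^{(k)}-JP^{(k)}J\|_F\le C\epsilon n\rho$. Therefore, for every $k$,
$$
\sum_{i,j}\big(w^{(k)}_{ij}-\omega^{(k)}_{ij}\big)^2\le C\epsilon^2n^2. \tag{25}
$$
By the Cauchy–Schwarz inequality, replacing $\omega^{(l)}$ by $w$, or by $w^2/\omega^{(l)}$, changes the weighted squared norm of $\Theta'_B$ by at most $C\epsilon D^2$. Replacing $\Theta'_B$ by $\Theta_B$ costs the same amount. Minimization over $B$ completes the proof. ∎

**Proof of Lemma 6.** Let $S_m^*$ be the set of layers of group $m$ outside folds $t$, $t+1$ and $t+2$. Define $H_k^*$ by (24) with $B_k$, $w^{(k)}$, $O_m$ and $S_m^*$ in place of their estimates. Put
$$
\Upsilon_m=\sum_{k\in S_m^*}\big[(N_k-\mathbb EN_k)\cdot H_k^*\big]B_lU^T,\qquad \Upsilon=\Upsilon_m+\Upsilon_m^T-\Upsilon_{m'}-\Upsilon_{m'}^T .
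$$
Extend $H_k$ and $H^*_k$ by zero outside $\hat S_m$ and $S_m^*$. By Lemmas 2–4 and T2, $\lambda L\|H_k-H_k^*\|$ is $O(1)$ for all $k$, and is uniformly $o(1)$ for all but $o(L)$ values of $k$. By (9) and (10),
$$
\lambda^2\Big\|\sum_kZ_k\cdot(H_k-H_k^*)\Big\|_F^2=o(n/L)+O(\nu).
$$
Replacing $Z_k$ by $N_k-\mathbb EN_k$ in $\lambda\sum_k Z_k\cdot H_k^*$ costs $O(1)$, by (9). The same holds for $m'$. Consequently,
$$
\|\hat\Theta-\Theta-\Upsilon\|_F=o(\sigma). \tag{26}
$$

We next compute $\mathbb E\mathcal V(\Upsilon)$. Let
$$
\tilde P_k=JP^{(k)}J/\sqrt\rho,\qquad \tilde F_{k,i}=\tilde P_k\,\mathrm{diag}(w^{(k)}_{i1},\dots,w^{(k)}_{in})\,\tilde P_k,\qquad \tilde\Psi_i=\sum_{k\in S_m^*}\tilde F_{k,i}.
$$
Then
$$
(\Upsilon_m)_{ij}=\sum_{k\in S_m^*}\sum_{j'\ne i}\frac{A^{(k)}_{ij'}-P^{(k)}_{ij'}}{\sqrt\rho}\ w^{(k)}_{ij'}\,\big[\tilde P_k\tilde\Psi_i^+\tilde P_l\big]_{j'j}. \tag{27}
$$
The rows of $\tilde P_k$ have squared norms at most $\lambda^2/n$, and $\|\tilde\Psi_i^+\|\le C/(L\lambda^2)$. So each bracket in (27) is at most $C/(nL)$ in absolute value.

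Different rows of $\Upsilon_m$ share one edge per layer. Hence the products $(\Upsilon_m)_{ij}(\Upsilon_m)_{ji}$ contribute $O(1/L)$ to $\mathbb E\mathcal V(\Upsilon_m+\Upsilon_m^T)$. The remaining contribution is at most
$$
\sum_{i,j,j'}\sum_{k\in S_m^*}\frac{(w^{(l)}_{ij})^2}{\omega^{(l)}_{ij}}\,\frac{(w^{(k)}_{ij'})^2}{\omega^{(k)}_{ij'}}\,\big[\tilde P_k\tilde\Psi_i^+\tilde P_l\big]_{j'j}^2\ \le\ \sum_i\mathrm{tr}(\tilde\Psi_i^+\tilde F_{l,i})+\frac{C\epsilon n}L .
$$
Here we used (25) to replace each ratio $w^2/\omega$ by $w$. Further,
$$
\|\tilde F_{k,i}-F_{k,i}\|_F\le C\lambda^2\Big(\epsilon+n^{-1}\sum_j|w^{(k)}_{ij}-\omega^{(k)}_{ij}|\Big),
$$
and $S_m^*$ omits at most $6\epsilon L$ layers of group $m$. By T2 and (25), the sum of traces is at most $h_{l,m}+C\epsilon n/L$. The same argument applies to $m'$. Since $\Upsilon_m$ and $\Upsilon_{m'}$ are independent and centered,
$$
\mathbb E\mathcal V(\Upsilon)\le h_{l,m}+h_{l,m'}+C\epsilon n/L .
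$$

Apply T1 to $\Upsilon$ in the Euclidean norm $\mathcal V^{1/2}$, and also to its component along $\Theta$. Here $\varsigma^2=O(1/L)$, $b=O(1/(L\sqrt{n\rho}))$ and $x=O(\log n)$, so $\varsigma\sqrt x+bx=o(\sqrt{n/L})$. Taking $\gamma=\epsilon$, we get w.h.p.
$$
\mathcal V(\Theta+\Upsilon)\le\mathcal V(\Theta)+h_{l,m}+h_{l,m'}+C\epsilon\sigma^2 .
$$
Together with (7), (26) and Lemma 5, this proves the first claim.

By (27) and Bernstein's inequality, w.h.p.,
$$
\|\Upsilon\|_\infty=O\Big(\sqrt{\frac{\log n}{nL}}+\frac{\log n}{nL\sqrt\rho}\Big)=o(\sqrt\rho).
$$
Hence $\sum|\Upsilon_{ij}|^3=o(\sqrt\rho\,\sigma^2)$. The matrix $\hat\Theta-\Theta-\Upsilon$ has entries $O(\sqrt\rho)$, so by (26) it obeys the same bound. Lemma 5 now gives the second claim. ∎
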